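\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Gain collapse in decentralized water-level balancing\\ for long tapered irrigation channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted water-level errors along an irrigation channel can be balanced by decentralized PI controllers for any fixed number $N$ of pools. It is asked here whether the tuning can be kept independent of $N$. For linear pool models with uniformly bounded parameters, the answer depends on the ratio of weighted delay to storage capacity. If this ratio is non-increasing downstream, one tuning stabilizes every length. Suppose instead that it is non-decreasing and rises by a fixed amount in the interior of the channel. Then every stabilizing decentralized controller with integral action at each gate, bounded integral gains, and time scales at most $T$ has an integral gain no larger than $N^{C}\exp(-\log^2N/\log(CT))$, for a constant $C$. When the capacities have bounded variation and $T$ lies between a constant and $N$, an explicit graded PI tuning attains this rate, up to a polynomial factor and a constant factor in $T$. If the gains are to be comparable, $T$ must grow in proportion to $N$.
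\end{abstract}

\section{Introduction}
An irrigation channel is a string of pools separated by adjustable gates. When the supply cannot follow the demand, the mismatch has to be stored in the pools, and it is preferable to share it among many of them. This can be done by regulating the differences between neighbouring water-level errors. A multivariable controller for that purpose appears in~\cite{clemmens}. Strecker and Cantoni~\cite{sc} give a decentralized scheme, with one PI compensator per gate and weights that express the priority of each pool. They prove that a sequential loop-shaping procedure stabilizes any given channel, and they validate it in simulation for 20 pools and in the field for seven.

Their feasibility proof places each crossover frequency as low as necessary. It gives no bound on the resulting parameters as the number $N$ of balanced pools grows. Since the purpose of balancing is to combine the storage of many pools, it is natural to ask which channels, and which weights, admit a tuning that does not depend on $N$, and what it costs to stabilize the others.

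The answer involves one number per pool,
\[
r_n=\frac{\text{weight}\times\text{delay}}{\text{storage capacity}}.
\]
All results concern linear pool models whose parameters are bounded uniformly in $N$. If $r_n$ is non-increasing in the direction of flow, then one PI tuning works for every $N$, with any set of loops open (Theorem~\ref{thm:suff}). For smooth profiles of $r_n$, no other channel has this property (Corollary~\ref{cor:iff}). However, channels commonly narrow downstream, which tends to make $r_n$ increase. Giving priority to downstream pools has the same effect.

The main contribution is the cost of stability in that case. Suppose that $r_n$ is non-decreasing and rises by a fixed amount away from the two ends. Consider decentralized controllers of any order, with bounded integral gains $k_n>0$ and time scales at most $T$. Let $k^\star$ be the supremum of $\min_nk_n$ over those that stabilize. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, for $T$ between a constant and $N$,
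\begin{equation}\label{eq:main}
\frac{\log^2N}{\log(CT)}-C\log N\;\le\;\log\frac1{k^\star}\;\le\;\frac{\log^2N}{\log(T/C)}+14\log N .
\end{equation}
The upper bound additionally assumes that the weighted capacities have bounded variation, and it is achieved by PI compensators. Thus, for fixed $T$, some gain must vanish faster than every power of $N$. Reducing all gains by a common factor is no remedy: with comparable gains, $T$ must be of order $N$ (Theorem~\ref{thm:comparable}).

Loss of stability with network size is known in the consensus literature. It is shown in~\cite{tegling} for fixed gains when the agents have three or more integrators, and for two integrators on graphs, such as directed rings, with complex Laplacian eigenvalues approaching zero. Here there are two integrators, the graph is a path, the coupling at zero frequency has real spectrum, and every gate may be retuned for each $N$. The closest models are platoons with asymmetric velocity coupling~\cite{hao,herman}, and the energy argument behind Theorem~\ref{thm:suff} is of the kind used in~\cite{herman}. Non-uniform gains are used to improve platoon stability margins in~\cite{barooah}. Sufficient stability conditions for identical canal reaches are reported in~\cite{nooijen}. These works do not bound the gain grading that stability itself requires. The mechanism below is related to waves with indefinite damping~\cite{freitas}, and Lemma~\ref{lem:master} may be viewed as a frequency-localized counterpart of the trace formulas for damped strings~\cite{gesztesy}.

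Section~\ref{sec:model} sets out the model. Section~\ref{sec:design} contains the results and their proofs, with one estimate deferred to the Appendix. Explicit examples are worked in Section~\ref{sec:examples}, and Section~\ref{sec:concl} lists what remains open.

\section{Channel modelling}\label{sec:model}

\subsection{Individual pools}
The model is that of~\cite{sc}. There are $N\ge2$ pools, and $u_n$ is the flow over the gate between pools $n$ and $n+1$. The supply, the off-takes and the final outflow are disturbances. They are set to zero for stability analysis, so $u_0=u_N=0$. With weight $w_n>0$, the deviation $e_n=w_n(h_n^{\rm ds}-h_n^{\rm ref})$ of the downstream level in pool $n$ satisfies
\[
\hat e_n=a_n(s)\hat u_{n-1}-b_n(s)\hat u_n,\qquad a_n=w_nG_n^{\rm in},\quad b_n=-w_nG_n^{\rm out}.
\]
Let $c_n$ denote the storage capacity of pool $n$ \emph{divided by} $w_n$, and write
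\[
a_n(s)=\frac1{c_ns}+\tilde a_n(s),\qquad b_n(s)=\frac1{c_ns}+\tilde b_n(s),\qquad r_n=\tilde b_n(0)-\tilde a_n(0).
\]

\emph{Standing assumption.} There is $\Lambda\ge1$ such that $c_n,r_n\in[1/\Lambda,\Lambda]$ for all $n$. On $\Re s>-1/\Lambda$, the functions $\tilde a_n$ and $\tilde b_n$ are analytic, bounded by $\Lambda$, and real for real $s$.

Throughout, $C,C_0,C_1,\dots$ and the constants in $O(\cdot)$ depend only on $\Lambda$. The value of $C$ may change from line to line.

\begin{remark}
The number $\tau_n=c_nr_n=\lim_{s\to0}(1-a_n/b_n)/s$ does not depend on the weight. It is the extra volume stored per unit of extra through-flow at fixed downstream level, i.e., the mean delay of the pool. The assumption holds for integrator-delay models, $a_n=e^{-\tau_ns}/(c_ns)$ and $b_n=1/(c_ns)$, with $\tau_n$ and $c_n$ in a compact positive range. For linearized Saint Venant pools~\cite{litrico}, it is a uniform version of the pole structure in~\cite[Remark~1]{sc}, together with positivity of the delay. For that model it is assumed here, not derived.
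\end{remark}

\subsection{Interconnection and controllers}
Gate $n$ measures $y_n=e_{n+1}-e_n$. Thus $\hat y=G\hat u$, where $G$ is tridiagonal with
\[
G_{n,n}=a_{n+1}+b_n,\qquad G_{n,n+1}=-b_{n+1},\qquad G_{n,n-1}=-a_n .
\]
The feedback is $\hat u=-K\hat y$, with $K=\diag(K_n)$ real-rational and proper, and
\[
K_n(s)=\frac{k_n}{s}\,\psi_n(s),\qquad k_n>0,\quad \psi_n(0)=1 .
\]
The PI compensators of~\cite{sc} have $k_n=K_n^p/T_n^I$ and $\psi_n=(1+T_n^Is)/(1+T_n^Fs)$. The value $T_n^F=0$ is also allowed here. The extreme values of $k_n$ are denoted by $k_{\min}$ and $k_{\max}$.

For $T\ge1$, let $\cK(T)$ be the class of controllers for which $k_{\max}\le\Lambda$ and each $\psi_n$ is analytic with $|\psi_n-1|\le1/2$ on $|s|\le1/(4T)$. This is the meaning of ``time scales at most $T$''. The class contains all PI controllers with $k_n\le\Lambda$ and $T_n^I,T_n^F\le T$. By the Schwarz lemma, $|\psi_n(s)-1|\le2T|s|$ on that disc.

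Put $M=G+K^{-1}$. The closed loop is \emph{stable} if $K(I+GK)^{-1}=M^{-1}$ and $(I+GK)^{-1}=K^{-1}M^{-1}$, and the products of both with $G$ on the right, belong to $\mathcal H_\infty$. Opening the loops at a set $S$ of gates fixes $u_n=0$ for $n\in S$. This splits the channel into $|S|+1$ independent \emph{stretches}, and stability then refers to each stretch.

\subsection{The associated lossless chain}
For $u\in\mathbb C^{N-1}$, let $\delta_n=u_{n-1}-u_n$ and $\sigma_n=(u_{n-1}+u_n)/2$. Define $A=\lim_{s\to0}sG(s)$ and $L=\diag(1/k_n)$, so that $u^*Au=\sum_n|\delta_n|^2/c_n$. The pencil $A+s^2L$ describes masses $1/k_n$ joined by springs of compliance $c_n$, with both ends fixed. Let $\omega_1\le\dots\le\omega_{N-1}$ be its natural frequencies. For $s\ge0$, define
\[
g_n(s)=\big[(A+s^2L)^{-1}\big]_{n,n},\qquad
\cN(s)=\tr\big[s^2L(A+s^2L)^{-1}\big]=\sum_j\frac{s^2}{s^2+\omega_j^2}.
\]
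The function $\cN(s)$ is a smoothed count of the modes below frequency $s$. It satisfies $\cN(s)\le\cN(ts)\le t^2\cN(s)$ for $t\ge1$.

Write $g_n=g_n(0)$, $x_n=c_1+\dots+c_n$ and $\ell_n=\min(n,N-n)$. Then
\begin{equation}\label{eq:green}
(A^{-1})_{j,n}=\frac{x_j(x_N-x_n)}{x_N}\ \ (j\le n),\qquad
\frac{\ell_n}{2\Lambda}\le g_n\le\Lambda\ell_n,\qquad |u_n|^2\le g_n\,u^*Au .
\end{equation}
In particular, $1/g_n$ is the integrator gain in~\cite[Lemma~2]{sc} when gate $n$ is designed last. For a set $S$ of gates, $g_n^S\le g_n$ denotes the same quantity computed in the stretch containing gate $n$, with $g_n^S=0$ for $n\in S$. Two further bounds are
\begin{equation}\label{eq:weyl}
g_n(s)\le\frac{\sqrt{\Lambda k_{\max}}}{s},\qquad \cN(s)\le\frac{CNs}{\sqrt{k_{\min}}}.
\end{equation}
The first follows from $|u_n|^2\le2\|u\|\|\delta\|\le s^{-1}\sqrt{\Lambda k_{\max}}\,u^*(A+s^2L)u$. The second follows from $\omega_j^2\ge4k_{\min}j^2/(\Lambda N^2)$, which holds by comparison with a uniform chain.

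Finally, put $\Delta_n=r_{n+1}-r_n$ and
\[
V=\sum_n|\Delta_n|,\qquad
\Theta_+=\frac12\sum_n\max(\Delta_n,0)\,g_n,\qquad
\Theta=\frac12\sum_n\Delta_ng_n=\frac1{2x_N}\sum_{i<j}c_ic_j(r_j-r_i).
\]
The \emph{trend} $\Theta$ has units of time, does not depend on the controller, and satisfies $|\Theta|\le CN$. A channel is called \emph{tapered} if $r_n$ is non-decreasing and $\Theta\ge N/\Lambda$. By~\eqref{eq:green}, a non-decreasing profile that rises by a fixed amount over the middle half of the channel is tapered, for a suitable $\Lambda$.

\section{Decentralized control design for long channels}\label{sec:design}

\subsection{A sufficient tuning rule}
Since $u^*Gu=\sum_n\bar\delta_n(a_nu_{n-1}-b_nu_n)$,
\begin{equation}\label{eq:energy}
u^*G(s)u=\frac{u^*Au}{s}+\sum_n\frac{\tilde a_n+\tilde b_n}{2}|\delta_n|^2-\sum_n(\tilde b_n-\tilde a_n)\,\bar\delta_n\sigma_n .
\end{equation}
Here $\tilde b_n-\tilde a_n=r_n+O(|s|)$, and summation by parts gives
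\begin{equation}\label{eq:Phi}
\Phi(u):=\Re\sum_nr_n\bar\delta_n\sigma_n=\frac12\sum_n\Delta_n|u_n|^2 .
\end{equation}
Each downstream increase of $r_n$ therefore acts as a negative damper on the chain.

\begin{lemma}\label{lem:diss}
There is $C_0$ with the following property. Let $K$ be a PI controller with $K_n^p\le1/C_0$, $T_n^F\le\Lambda$ and $T_n^I\ge T\ge C_0$ for all $n$. If the closed loop is not stable, then $M(s)u=0$ for some $u\ne0$ and $s\neq0$ with $\Re s\ge0$, and
\begin{equation}\label{eq:diss}
\Big(\frac T{24}+\Re\frac1s\Big)u^*Au+\frac{T^2|s|^2}{16}\sum_n\frac{|u_n|^2}{K_n^p}\le\Phi(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta_0\ge\Lambda$ be a constant fixed below, let $C_0\ge12\beta_0$, and let $\Re s\ge0$. Write $1/K_n=\zeta_n(1+T_n^Fs)/K_n^p$, where $\zeta_n=T_n^Is/(1+T_n^Is)$. Then
\[
\Re\zeta_n\ge|\zeta_n|^2,\qquad|\zeta_n|\ge\tfrac12\min(1,T|s|).
\]
For $|s|\ge1/(12\beta_0)$, one has $|K_n|\le2/C_0$ and $\|G\|\le C\beta_0$, so $\|GK\|\le1/2$ once $C_0$ is large. Near the origin, $M^{-1}/s$ is analytic because $sM\to A$. Hence the loop is stable unless $M(s)u=0$ for some $u\ne0$ and $0<|s|<1/(12\beta_0)$.

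For such $s$, put $\beta=\frac1{12}\min(T,1/|s|)\ge\beta_0$. Then $|\zeta_n|\ge6\beta|s|$, and
$|(1+\beta s)(1+T_n^Fs)-1|\le3\beta|s|\le|\zeta_n|/2$. Consequently,
\[
\Re\big[(1+\beta s)/K_n\big]\ge|\zeta_n|^2/(2K_n^p).
\]
By~\eqref{eq:energy} and~\eqref{eq:Phi}, for $\beta_0$ large,
\begin{align*}
\Re\big[(1+\beta s)u^*Gu\big]
&\ge\big(\beta+\Re\tfrac1s-C\big)u^*Au-C\beta|s|\,(u^*Au)^{1/2}\|u\|-\Phi(u)\\
&\ge\big(\tfrac\beta2+\Re\tfrac1s\big)u^*Au-C\beta|s|^2\|u\|^2-\Phi(u).
\end{align*}
Also $C\beta|s|^2\le C|\zeta_n|^2/(36\beta)\le|\zeta_n|^2/(4K_n^p)$ for $\beta_0$ large. Since $u^*Mu=0$, adding these bounds gives
\[
\big(\tfrac\beta2+\Re\tfrac1s\big)u^*Au+\sum_n\frac{|\zeta_n|^2|u_n|^2}{4K_n^p}\le\Phi(u).
\]
If $T|s|\ge1$, the left side is at least $C_0\|u\|^2/16$ and the right side is at most $\Lambda\|u\|^2/2$, which is impossible. So $T|s|<1$, $\beta=T/12$ and $|\zeta_n|\ge T|s|/2$, which yields~\eqref{eq:diss}.
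\end{proof}

\begin{theorem}\label{thm:suff}
Every PI controller with $K_n^p\le1/C_0$, $T_n^F\le\Lambda$ and $T_n^I\ge C_0+24\Theta_+$ for all $n$ is stabilizing, with any set of loops open. If $r_n$ is non-increasing, these conditions do not involve $N$.
\end{theorem}

\begin{proof}
By~\eqref{eq:green}, $\Phi(u)\le\Theta_+u^*Au$. This contradicts~\eqref{eq:diss} with $T=C_0+24\Theta_+$. Passing to a stretch does not increase $\Theta_+$.
\end{proof}

\subsection{A necessary condition for stability}
The next lemma says, roughly, that each mode of the lossless chain can absorb only $O(T)$ of the trend. It requires that
\begin{equation}\label{eq:cap}
r_n\text{ is non-decreasing,}\quad\text{or}\quad k_{\max}\,\big(\max_nc_n\big)\big(\max_nr_n-\min_nr_n\big)^2\le4 .
\end{equation}

\begin{lemma}\label{lem:master}
Let $K\in\cK(T)$ be stabilizing, and suppose that~\eqref{eq:cap} holds. Then, for $0<s\le1/(CT)$,
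\begin{equation}\label{eq:master}
\Theta\le\min\Big\{\frac{\Lambda V}{s},\ \frac{e^{CNs}}2\sum_n|\Delta_n|\,g_n(s)\Big\}+Ce^{CNs}\,T\big(1+\cN(s)\big).
\end{equation}
\end{lemma}

\begin{proof}
A characteristic function $F$ is compared at the real points $s$ and $-s$. An expansion with positive terms bounds $F(-s)/F(s)$ from above, and stability bounds it from below. Let $R=1/(C_1T)$ with $C_1$ large.

\emph{Step 1: Expansion.} On $|s|\le R$, write $sa_n=e^{-\theta_n/2}/\gamma_n$ and $sb_n=e^{\theta_n/2}/\gamma_n$. The functions $\gamma_n=c_ne^{O(|s|)}$ and $\theta_n=c_nr_ns+O(|s|^2)$ are analytic, and real for real $s$. Define
\[
F(s)=\det\big(sM(s)\big)\prod_{n=1}^N\gamma_n(s).
\]
The matrix $G$ is the product of the bidiagonal maps $u\mapsto e$ and $e\mapsto y$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:detG}
\det G=\sum_{j=1}^N\ \prod_{i<j}b_i\prod_{i>j}a_i,
\end{equation}
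and likewise for each stretch. Expanding $\det(sG+sK^{-1})$ in the entries of $sK^{-1}$ therefore yields
\begin{equation}\label{eq:expand}
F=\sum_St_S,\qquad t_S(s)=\prod_{n\in S}\frac{s^2}{k_n\psi_n(s)}\ \prod_{I}W_I(s).
\end{equation}
Here $S$ runs over all sets of gates, $I$ runs over the stretches that $S$ defines, and
\[
W_I=\sum_{j\in I}\gamma_j\exp\Big(\tfrac12\sum_{i\in I,\,i<j}\theta_i-\tfrac12\sum_{i\in I,\,i>j}\theta_i\Big).
\]
With $c_I=\sum_{j\in I}c_j$,
\begin{equation}\label{eq:Wbounds}
|W_I(s)|\le c_Ie^{C|I||s|},\qquad\text{and}\qquad W_I(s)\ge c_Ie^{-C|I||s|}\ \text{ for real }s.
\end{equation}
In particular, every $t_S(s)$ is positive for real $s\ne0$, and $F(0)=x_N>0$.

\emph{Step 2: One stretch.} Lay the pools of $I$ along $[0,c_I]$ as consecutive intervals of lengths $c_j$. Let $r(x)=r_j$ on the interval of pool $j$, and let $x_n^I$ be the position of an interior gate $n$. Put
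\[
\xi(x)=\frac12\int_0^xr-\frac12\int_x^{c_I}r,\qquad U_I(s)=\int_0^{c_I}e^{s\xi(x)}\,dx .
\]
Then $W_I(s)=U_I(s)\exp O(|s|+|I|s^2)$ for real $s$. Decomposing $r$ into steps shows that
\[
\eta(x):=-\xi(x)-\xi(c_I-x)=\sum_n\Delta_n\min\{x,\ c_I-x,\ x_n^I,\ c_I-x_n^I\},
\]
where sums over $n$ in this step run over the interior gates of $I$. The $n$th minimum has mean value $x_n^I(c_I-x_n^I)/c_I=g_n^S$ on $[0,c_I]$. For the whole channel, the mean of $\xi$ is thus $-\Theta$. Only $S=\emptyset$ contributes to $F(0)$ and $F'(0)$, so
\begin{equation}\label{eq:Fprime}
F'(0)/F(0)=-\Theta+O(1).
\end{equation}
Moreover, for $s>0$,
\begin{equation}\label{eq:stretch}
\log\frac{U_I(-s)}{U_I(s)}\le\min\Big\{\Lambda\sum_n|\Delta_n|,\ \ se^{CNs}\sum_n|\Delta_n|\,g_n^S\Big\}.
\end{equation}
For the first bound, $\int re^{s\xi}dx$ is even in $s$, because $\xi'=r$ and $\xi(0)=-\xi(c_I)$. So the ratio is at most $\max r/\min r$. For the second, reflection of $x$ gives $U_I(-s)=\int e^{s\xi+s\eta}dx$. Hence $U_I(-s)-U_I(s)\le se^{CNs}\int|\eta|\,dx$, while $U_I(s)\ge c_Ie^{-CNs}$.

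\emph{Step 3: Averaging over $S$.} Fix $0<s\le R/4$, and give $S$ the probability $\mathbb P(S)=t_S(-s)/F(-s)$. By Jensen's inequality and~\eqref{eq:stretch},
\begin{align*}
\log\frac{F(-s)}{F(s)}&\le\mathbb E\log\frac{t_S(-s)}{t_S(s)}\\
&\le\min\Big\{\Lambda V,\ se^{CNs}\sum_n|\Delta_n|\,\mathbb Eg_n^S\Big\}+CTs\,(1+\mathbb E|S|)+CNs^2 .
\end{align*}
Let $z_n=s^2/(k_n\psi_n(-s))$ and $Z=\diag(z_n)$, so that $s^2L/4\le Z\le4s^2L$. Let $\mathbb P_0(S)$ be the probability proportional to $\prod_{n\in S}z_n\prod_Ic_I$. By~\eqref{eq:Wbounds}, $\mathbb P\le e^{CNs}\mathbb P_0$.

As in Step~1, the normalizing sum for $\mathbb P_0$ is $\det(A+Z)\prod_nc_n$. Adding a gate $n$ to $S$ multiplies its weight by $z_ng_n^S$. Differentiating the logarithm of the normalizing sum in $z_n$ therefore gives
\[
\mathbb E_0g_n^S=\big[(A+Z)^{-1}\big]_{n,n}\le g_n(s/2),\qquad
\mathbb E_0|S|=\tr\big[I-A(A+Z)^{-1}\big]\le\cN(2s).
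\]
It follows that
\begin{equation}\label{eq:above}
\frac1{2s}\log\frac{F(-s)}{F(s)}\le\min\Big\{\frac{\Lambda V}{2s},\ \frac{e^{CNs}}2\sum_n|\Delta_n|\,g_n(s/2)\Big\}+Ce^{CNs}T\big(1+\cN(s)\big).
\end{equation}

\emph{Step 4: Location of the zeros.} Every zero $p$ of $F$ with $|p|\le R$ satisfies
\begin{equation}\label{eq:sector}
-\tfrac{\sqrt3}2|p|\le\Re p\le0 .
\end{equation}
The right inequality holds because $M^{-1}\in\mathcal H_\infty$. For the left one, take $u\ne0$ with $M(p)u=0$, and put $E=u^*Au/|p|+|p|\,u^*Lu$. Then $\|\delta\|\|u\|\le\frac12(k_{\max}\max_nc_n)^{1/2}E$. By~\eqref{eq:energy},
\[
0=\Re\,u^*M(p)u=\frac{\Re p}{|p|}E-\Phi(u)+O(T|p|)E .
\]
Under the first alternative in~\eqref{eq:cap}, $\Phi(u)\ge0$. Under the second, note that $\Phi$ is unchanged when a constant is subtracted from every $r_n$. Thus $|\Phi(u)|\le\frac12(\max r_n-\min r_n)\|\delta\|\|u\|\le E/2$. In either case $\Re p/|p|\ge-\frac12-O(TR)$, which gives~\eqref{eq:sector} for $C_1$ large.

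It is shown in the Appendix that~\eqref{eq:sector} implies
\begin{equation}\label{eq:below}
-\frac{F'(0)}{F(0)}\le\frac1{2s}\log\frac{F(-s)}{F(s)}+CT\big(Ns+\cN(s)\big),\qquad0<s\le R/4 .
\end{equation}
Combining~\eqref{eq:Fprime}, \eqref{eq:above} and~\eqref{eq:below}, and then replacing $s$ by $2s$, gives~\eqref{eq:master}.
\end{proof}

\subsection{Controllers with comparable gains}

\begin{theorem}\label{thm:comparable}
Suppose that $\Theta\ge NV/\Lambda$. If $K\in\cK(T)$ is stabilizing and~\eqref{eq:cap} holds, then
\[
T\sqrt{k_{\max}/k_{\min}}\ \ge\ \Theta/C .
\]
In particular, $T\sqrt{k_{\max}/k_{\min}}\ge N/C$ for every stabilizing $K\in\cK(T)$ on a tapered channel.
\end{theorem}

\begin{proof}
Let $B\ge1$. Take $s=B\sqrt{k_{\max}}/N$ if $B\sqrt{k_{\max}}\le1$, and $s=B/N$ otherwise. The minimum in~\eqref{eq:master} is then at most $CNV/B$, with $C$ independent of $B$. In the first case this follows from its second entry and~\eqref{eq:weyl}, and in the second case from its first entry. Fix $B$ so that the minimum is at most $\Theta/2$.

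In both cases, $Ns\le B$ and $Ns\le B^2\sqrt{k_{\max}}$. If $s$ is in the range of Lemma~\ref{lem:master}, then~\eqref{eq:master} and~\eqref{eq:weyl} give $\Theta\le CT\sqrt{k_{\max}/k_{\min}}$. If it is not, then $T\ge N/C$, and the claim follows from $\Theta\le CN$. A tapered channel has $V\le\Lambda$, so it satisfies the hypothesis with $\Lambda^2$ in place of $\Lambda$.
\end{proof}

The hypothesis implies $\Theta_+\le C\Theta$. So Theorem~\ref{thm:suff} attains the same order, $T=O(1+\Theta)$, with equal gains.

\begin{corollary}\label{cor:iff}
Consider one channel for each $N$, with a common $\Lambda$ and $r_n=\rho(n/N)$ for some $\rho\in C^1[0,1]$. The following are equivalent:
\begin{enumerate}
\item $\rho$ is non-increasing;
\item there are $T\geq 1$ and $k>0$ such that every channel has a controller in $\cK(T)$, with $k_{\min}\ge k$, that is stabilizing with any set of loops open.
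\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:suff} shows that 1) implies 2). If 1) fails, then $\rho'$ has a positive lower bound on some interval. Open the loops at the ends of the corresponding stretch. By~\eqref{eq:green}, that stretch is tapered for all large $N$, after enlarging $\Lambda$ by an amount depending on $\rho$. Under 2), Theorem~\ref{thm:comparable} bounds its length independently of $N$, which is a contradiction.
\end{proof}

\subsection{Proof of gain collapse}
Theorem~\ref{thm:comparable} leaves open the possibility that a polynomial spread of gains allows a fixed $T$. This is excluded by applying Lemma~\ref{lem:master} at many frequencies. For a tapered channel, define
\[
J(s)=\frac12\sum_n\Delta_n\big(g_n-g_n(s)\big)\ \ge0 .
\]
Stability bounds $J$ in terms of $\cN$. The next lemma concerns only the lossless chain, and bounds $\cN$ at a much higher frequency in terms of $J$.

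\begin{lemma}\label{lem:string}
There is $C_2\ge1$ such that, for a tapered channel with any gains $k_n>0$ and any $s>0$,
\[
D\ge C_2\big(1+J(s)\big)\quad\Longrightarrow\quad1+\cN(Ds)\le C_2D .
\]
\end{lemma}

\begin{proof}
Since $V\le\Lambda$ and $g_n\le\Lambda\ell_n$, the gates with $\ell_n<N/\Lambda^3$ contribute at most $N/(2\Lambda)$ to $\Theta$. The $\Delta_n$ of the other gates must then sum to at least $1/\Lambda^2$. Hence some gate $n$ with $\ell_n\ge N/\Lambda^3$ has $g_n-g_n(s)\le2\Lambda^2J(s)$.

Let $v$ and $u$ be the $n$th columns of $A^{-1}$ and $(A+s^2L)^{-1}$, respectively. Direct expansion gives
\[
(v-u)^\top A(v-u)+s^2u^\top Lu=g_n-g_n(s)\le2\Lambda^2J(s).
\]
By~\eqref{eq:green}, $v_j\ge\ell_j/C$ and $|v_j-u_j|^2\le C\ell_jJ(s)$ for all $j$. For $C_2$ large, it follows that $u_j\ge v_j/2$ whenever $\ell_j\ge D$. Therefore
\begin{equation}\label{eq:light}
s^2\sum_{j:\,\ell_j\ge D}\ell_j^2/k_j\le CD .
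\end{equation}

Let $S$ consist of the gates $j$ with $\ell_j\le D$, or with $\ell_j=\lfloor D^2/i\rfloor$ for an integer $1\le i\le\lceil D\rceil$. Then $|S|\le6D$. For $j\notin S$, the choice $i=\lceil D^2/\ell_j\rceil$ gives
\[
0\le\ell_j-\lfloor D^2/i\rfloor\le1+\frac{\ell_j^2}{D^2+\ell_j}\le\frac{2\ell_j^2}{D^2}.
\]
So gate $j$ is within $2\ell_j^2/D^2$ pools of $S$ or of a channel end, and $g_j^S\le2\Lambda\ell_j^2/D^2$.

Fixing the masses in $S$ produces frequencies $\tilde\omega_j\le\omega_{j+|S|}$, by interlacing. They satisfy $\sum_j\tilde\omega_j^{-2}=\sum_jg_j^S/k_j$. With~\eqref{eq:light},
\[
\cN(Ds)\le|S|+D^2s^2\sum_{j\notin S}g_j^S/k_j\le CD .
\]
The last constant does not depend on $C_2$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
If $T\ge1$ and $K\in\cK(T)$ stabilizes a tapered channel, then
\[
\log\frac1{k_{\min}}\ \ge\ \frac{\log^2N}{\log(CT)}-C\log N .
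\]
\end{theorem}

\begin{proof}
Let $q=C_5T$, where $C_5\ge2$ is chosen last. If $N<q^4$, the claim follows from $k_{\min}\le\Lambda$. So suppose $N\ge q^4$. For $C_5$ large, the frequencies $s_*$ and $\bar s$ below are then in the range of Lemma~\ref{lem:master}, and $N\bar s\le1$.

At $s_*=2\Lambda^3/N$, the first entry of the minimum in~\eqref{eq:master} is at most $\Theta/2$. Hence, for some $C_3$,
\begin{equation}\label{eq:many}
1+\cN(s_*)\ge N/(C_3T).
\end{equation}
Put $D_*=N/(2C_2C_3T)$ and $\bar s=s_*/D_*=O(T/N^2)$. For $s\le\bar s$, the second entry of the minimum and $\Theta\le CN$ give $J(s)\le CN^2s+CT(1+\cN(s))$. Thus, for some $C_4\ge1$,
\begin{equation}\label{eq:J}
C_2\big(1+J(s)\big)\le C_4T\big(1+\cN(s)\big),\qquad0<s\le\bar s .
\end{equation}
By~\eqref{eq:many}, the conclusion of Lemma~\ref{lem:string} fails for $D=D_*$ and $s=\bar s$. So its hypothesis fails, and $D_*<C_4T(1+\cN(\bar s))$. For $C_5$ large, this gives
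\begin{equation}\label{eq:top}
1+\cN(\bar s)\ge N/q^2 .
\end{equation}

Now suppose that $s\le\bar s$ and $1+\cN(s)\le q^i$. If $C_5\ge C_2C_4$, then~\eqref{eq:J} shows that Lemma~\ref{lem:string} applies with $D=q^{i+1}/C_2\ge q^i$. Consequently,
\begin{equation}\label{eq:step}
1+\cN(q^is)\le q^{i+1}.
\end{equation}
By~\eqref{eq:weyl}, $1+\cN(s_1)\le2\le q$ for $s_1=\sqrt{k_{\min}}/(CN)$. Define $s_{i+1}=q^is_i$. Induction using~\eqref{eq:top} and~\eqref{eq:step} shows that $1+\cN(s_i)\le q^i$ and $s_i<\bar s\le1$ whenever $q^i<N/q^2$.

Let $\lambda=\log N/\log q\ge4$. The largest such $i$ is at least $\lambda-3$, and $s_i^2=q^{i(i-1)}s_1^2$. Hence
\[
\log\frac1{k_{\min}}\ge(\lambda-3)(\lambda-4)\log q-2\log(CN)\ge\frac{\log^2N}{\log q}-C\log N . \qedhere
\]
\end{proof}

\begin{remark}
Suppose that the supply and the final outflow both undergo a unit step, without feedforward. Then $s\hat u_n\to1$ as $s\to0$ at every gate, so $\hat y_n(0)=-1/k_n$. Theorem~\ref{thm:lower} therefore says that, for fixed $T$, the time integral of the imbalance at some gate grows faster than every power of $N$. The theorem applies to any controller in $\cK(T)$ produced by the procedure of~\cite{sc}, whatever design order and phase margin are used.
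\end{remark}

\subsection{A graded design that attains the rate}
The gains are now made to increase downstream, slowly enough that each mode is spread over many pools. Monotonicity of $r_n$ is not needed for this.

\begin{theorem}\label{thm:upper}
Suppose that $V\le\Lambda$ and $\sum_n|c_{n+1}-c_n|\le\Lambda$. There is $C_6\ge e$ such that the following holds for $C_6^2\le T\le N$. Put $\Gamma=T/C_6$ and
\[
\varphi(t)=t^2\exp\Big(\frac{\log^2t}{2\log\Gamma}\Big),\qquad k_n=N^{-10}\,\frac{\varphi(n)^2}{\varphi(N)^2}.
\]
Then the PI controller with $T_n^I=T$, $K_n^p=Tk_n$ and any $T_n^F\le\Lambda$ belongs to $\cK(T)$ and is stabilizing. It has
\[
\log\frac1{k_{\min}}=\frac{\log^2N}{\log(T/C_6)}+14\log N .
\]
\end{theorem}

\begin{proof}
Only stability needs proof. The constants below do not depend on $C_6$. On $t\ge1$, the function $\sqrt\varphi$ is increasing and convex, $\varphi(t)/t$ is increasing, and $\varphi(\Gamma t)=\Gamma^{5/2}t\,\varphi(t)$. The length scale
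\[
H(t)=\frac{\varphi(t)}{\varphi'(t)}=\frac{t}{2+\log t/\log\Gamma}
\]
is increasing, with $\frac12\le H(t)\le t$ and $H(\Gamma t)\le\Gamma H(t)$. In particular, $\varphi(t+1)\le e^2\varphi(t)$.

Suppose that the loop is not stable. Take $s$ and $u$ from Lemma~\ref{lem:diss}, scaled so that $\max_n|u_n|=1$. Then $\Phi(u)\le\Lambda/2$ and $u^*Au\ge1/(\Lambda N)$. So~\eqref{eq:diss} gives
\begin{equation}\label{eq:E}
E:=u^*Au+|s|^2u^*Lu\le12\Lambda/T,\qquad|s|\le CN^{-5},\qquad\Re s\le CN|s|^2 .
\end{equation}
Put $\chi=\sqrt{\Gamma E}+1/N$. It will be shown that
\begin{equation}\label{eq:goal}
|u_n|\le\tfrac12+C\chi\quad\text{for all }n.
\end{equation}
Since $\chi\le\sqrt{12\Lambda/C_6}+C_6^{-2}$, this contradicts the scaling of $u$ when $C_6$ is large.

Let $\kappa_n=|s|/\sqrt{k_n}$. Then $1/\kappa_n=f(n)$, where $f$ is a constant multiple of $\varphi$. By~\eqref{eq:E}, $s^2/(k_n\psi_n)=-\kappa_n^2(1+O(N^{-4}))$, and $sG=A+O(N^{-5})$ entrywise. With $v_n=(u_{n+1}-u_n)/c_{n+1}$, row $n$ of $sMu=0$ becomes
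\begin{equation}\label{eq:rec}
u_n=u_{n-1}+c_nv_{n-1},\qquad v_n=v_{n-1}-\kappa_n^2u_n+O(N^{-4}),\qquad\text{whenever }\kappa_n\le1 .
\end{equation}
Let $\varepsilon\in(0,1)$ be a small constant depending only on $\Lambda$. The channel is treated in four zones.

\emph{The tail.} For an integer $m\ge0$,
\begin{equation}\label{eq:tail}
\sum_{m<j<N}(j-m)\kappa_j^2\le\frac1{2\Lambda}\quad\Longrightarrow\quad|u_n|\le|u_m|+\tfrac12+CN^{-2}\ \text{ for }m<n<N .
\end{equation}
Indeed, \eqref{eq:rec} reads $(Au)_j=\kappa_j^2u_j+O(N^{-4})$ for $j>m$. The homogeneous solution with boundary values $u_m$ and $u_N=0$ is bounded by $|u_m|$. By~\eqref{eq:green}, column $j$ of the Green matrix for pools $m+1,\dots,N$ has entries at most $\Lambda(j-m)$. This proves~\eqref{eq:tail}.

If $\kappa_1\le\varepsilon$, then $\kappa_j\le\varepsilon/j^2$, and~\eqref{eq:tail} with $m=0$ gives~\eqref{eq:goal}. Assume from now on that $\kappa_1>\varepsilon$.

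\emph{The head.} Wherever $\kappa_n>\varepsilon$, one has $|u_n|^2\le E/\varepsilon^2$. If this covers all gates, \eqref{eq:goal} holds. Otherwise, let $n_1\ge2$ be the first gate with $\kappa_{n_1}\le\varepsilon$. Then $1/\varepsilon\le f(n_1)\le e^2/\varepsilon$.

\emph{The oscillatory zone.} Put $\mu_n=f(n)-f(n-1)$, which is increasing in $n$. Let $n_2\ge n_1$ be the last gate such that $\mu_n\le\varepsilon$ for $n_1<n\le n_2$. Write $\bar f=f(n_2)$, and note that $\bar f\le CN$. For $n_1<n\le n_2$, the vector $Y_n=(\sqrt{\kappa_n}\,u_n,\ v_n/\sqrt{\kappa_n})$ satisfies
\[
Y_n=P_nY_{n-1}+O(N^{-3}),\qquad
P_n=\begin{pmatrix}1&0\\-\kappa_n&1\end{pmatrix}\begin{pmatrix}1&c_n\kappa_n\\0&1\end{pmatrix}\begin{pmatrix}\varrho_n&0\\0&1/\varrho_n\end{pmatrix},
\]
where $\varrho_n=\sqrt{1-\kappa_n\mu_n}$.

Products of consecutive $P_n$ are bounded, by the Tur\'an determinant argument for recurrences of bounded variation~\cite{mate}, which is as follows. The matrix $X_n=(P_n-I)/\kappa_n$ is a smooth function of $(\kappa_n,\mu_n,c_n)$. It equals $\left(\begin{smallmatrix}0&c_n\\-1&0\end{smallmatrix}\right)$ when $\kappa_n=\mu_n=0$. For small $\varepsilon$, the real quadratic form $Q_n(Y)=\det[X_nY,\,Y]$ is thus comparable to $\|Y\|^2$. It is preserved by $P_n$, because $P_n$ commutes with $X_n$ and $\det P_n=1$. Also $Q_{n+1}\le(1+C\|X_{n+1}-X_n\|)Q_n$. Finally, $\sum_n\|X_{n+1}-X_n\|\le C$, since $\kappa_n$ and $\mu_n$ are monotone in $[0,\varepsilon]$ and $c_n$ has bounded variation. So the products have norm at most $C$. Having determinant one, so do their inverses.

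It follows that $\|Y_n\|\le C\|Y_j\|+CN^{-2}$ for all $j,n\in[n_1,n_2]$. Furthermore, $\sum_{j=n_1}^{n_2}\kappa_j\|Y_j\|^2\le CE$. The profile $\varphi$ is chosen so that
\begin{equation}\label{eq:key}
\bar f\le C\,\Gamma\sum_{j=n_1}^{n_2}\kappa_j .
\end{equation}
This is clear if $\bar f\le2f(n_1)$. Otherwise $n_2>n_1$, and
\[
\sum_{j=n_1}^{n_2}\kappa_j\ge\int_{n_1}^{n_2}\frac{dt}{f}=\int_{n_1}^{n_2}H\,\frac{f'}{f^2}\,dt\ge\frac{H(n_1)}{2f(n_1)} .
\]
Convexity gives $f'(n_2-1)\le\mu_{n_2}\le1$, so $f(t)\le H(t)\le t$ at $t=n_2-1$. On the other hand, $f(t)>t$ for all $t\ge\Gamma n_1$, because $f(\Gamma n_1)=\Gamma^{5/2}n_1f(n_1)$. Hence $n_2-1<\Gamma n_1$, and $\bar f\le e^2H(\Gamma n_1)\le e^2\Gamma H(n_1)$. This proves~\eqref{eq:key}.

By~\eqref{eq:key}, some $j\in[n_1,n_2]$ has $\bar f\|Y_j\|^2\le C\Gamma E$. Therefore $\sqrt{\bar f}\,\|Y_n\|\le C\chi$ throughout the zone. In particular, $|u_n|\le C\chi$ for $n\le n_2$, and $\bar f|v_{n_2}|\le C\chi$.

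\emph{The transition.} If $n_2=N-1$, then~\eqref{eq:goal} is proved. Otherwise $\mu_{n_2+1}>\varepsilon$, and convexity of $\sqrt f$ gives
\[
\sqrt{f(n_2+j)}\ge j\Big(\sqrt{\bar f+\varepsilon}-\sqrt{\bar f}\Big)\ge\frac{j\varepsilon}{3\sqrt{\bar f}},\qquad j\geq 1 .
\]
Thus $\kappa_{n_2+j}\le C\bar f/j^2$. The hypothesis of~\eqref{eq:tail} then holds for $m=n_2+\lceil B\bar f\rceil$, with $B$ a large constant. Between $n_2$ and $\min(m,N-1)$, one has $\kappa_n\le1/\bar f$. There, \eqref{eq:rec} advances $(u_n,\bar fv_n)$ by a matrix $I+O(1/\bar f)$, with error $O(N^{-3})$. There are at most $B\bar f+1$ such steps, so $|u_n|\le C\chi$ on this range. Applying~\eqref{eq:tail} to any remaining gates completes the proof of~\eqref{eq:goal}.
\end{proof}

A tapered channel has $V\le\Lambda$, so Theorems~\ref{thm:lower} and~\ref{thm:upper} together establish~\eqref{eq:main}.

\section{Examples}\label{sec:examples}

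\subsection{Geometric taper}
Consider integrator-delay pools with a common delay $\tau$. By~\eqref{eq:detG}, the zeros of $\det G$ are those of $\sum_jc_je^{j\tau s}$. Take $c_n=c\lambda^{-n}$ with $\lambda=e^{\vartheta/N}$ and $\vartheta>0$. All zeros then lie on $\Re s=\vartheta/(N\tau)$. The balancing plant is thus non-minimum phase, although no individual pool transfer function has a zero.

Choose $K_n=\lambda^{-n}k(1+Ts)/s$, so that all local loops $G_{n,n}K_n$ are identical. The matrix $KG$ is tridiagonal Toeplitz, and the characteristic equation factors into
\[
cs^2+k(1+Ts)\Pi_j(s)=0,\qquad\Pi_j(s)=1+\lambda e^{-\tau s}-2\sqrt\lambda\,e^{-\tau s/2}\cos\frac{j\pi}N,
\]
for $1\le j<N$. As $k\to0$, the two roots that approach the origin have real part $-\frac k{2c}\big(T\Pi_j(0)+\Pi_j'(0)\big)+o(k)$. Taking $j=1$, the loop is unstable for all small $k$ if
\[
\frac T\tau<\frac12+\frac{\sinh(\vartheta/2N)}{2\big(\cosh(\vartheta/2N)-\cos(\pi/N)\big)}\ \approx\ \frac12+\frac{2\vartheta N}{\vartheta^2+4\pi^2}.
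\]
This exhibits the linear growth in Theorem~\ref{thm:comparable} with an explicit constant. For a fourfold taper, $\vartheta=\log4$, the threshold is about $1.8$ at $N=20$ and $7.2$ at $N=100$. The restriction in this example is therefore mild at the lengths considered in~\cite{sc}.

\subsection{Weighted tracking}
Consider an even number $N$ of identical pools with delay $\tau$. Give the upstream half weight $1$ and the downstream half weight $1+\epsilon$, with $0<\epsilon\le1$. Then $r_n$ has a single upward step, and
\[
\Theta=\frac{\epsilon\,\tau N}{4(2+\epsilon)} .
\]
The ratio $\Theta/(NV)$ is bounded below independently of $\epsilon$. By Theorem~\ref{thm:comparable}, stability requires $\epsilon\le CT\sqrt{k_{\max}/k_{\min}}/N$. Controllers designed for unit weights are reused successfully with modified weights in the simulations of~\cite{sc}. For a length-independent tuning, the tolerance to such a change vanishes at least as fast as $1/N$. If the same priority is given to the upstream half instead, then $\Theta_+=0$, and the tuning of Theorem~\ref{thm:suff} works at every length.

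\section{Conclusions}\label{sec:concl}
Within the linear model, the scalability of decentralized balancing depends on the direction in which the weighted delay-to-storage ratio varies. A non-increasing ratio admits a length-independent PI tuning. Weights proportional to capacity divided by delay always give this case, at the price of changing how the mismatch is shared. On a tapered channel, integral times of order $N$ suffice. Keeping the time scales and integral gains bounded forces some gain to vanish super-polynomially, at the rate in~\eqref{eq:main} when the capacities have bounded variation.

The constants have not been optimized, and two questions are left open. The first is which non-monotone profiles admit a length-independent tuning when stability is required only with all loops closed. The second is whether the rate in~\eqref{eq:main} can be attained when the capacities vary irregularly from pool to pool.

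\appendices
\section{Proof of inequality~\eqref{eq:below}}
Let $\Xi=\log\big(\max_{|z|\le R}|F(z)|/F(R/4)\big)$ and $F_0(t)=\det(A+t^2L)\prod_nc_n$. By~\eqref{eq:expand} and~\eqref{eq:Wbounds},
\[
\max_{|z|\le R}|F(z)|\le e^{CNR}F_0(2R),\qquad F(R/4)\ge e^{-CNR}F_0(R/8).
\]
Since $tF_0'(t)/F_0(t)=2\cN(t)$, it follows for $0<s\le R/4$ that
\begin{equation}\label{eq:Xi}
\Xi\le CNR+C\cN(2R)\le CNR+C(R/s)^2\cN(s).
\end{equation}

Let $p_1,\dots,p_m$ be the zeros of $F$ in $|z|\le R/2$, with multiplicity. Each Blaschke factor $R(z-p_j)/(R^2-\bar p_jz)$ has modulus at most $2/3$ at $z=R/4$. The maximum principle gives $m\log(3/2)\le\Xi$. Put
\[
\tilde F(z)=\frac{F(z)}{\prod_j(z-p_j)},\qquad\phi(z)=\log\max_{|z'|\le R}|\tilde F(z')|-\log|\tilde F(z)| .
\]
The function $\phi$ is non-negative and harmonic on $|z|<R/2$. Since $|z-p_j|\ge R/2$ on $|z|=R$ and $|R/4-p_j|\le3R/4$, one has $\phi(R/4)\le\Xi+m\log(3/2)\le2\Xi$. By Harnack's inequality, $\phi\le C\Xi$ on $|z|\le R/3$. Its third derivatives are therefore at most $C\Xi/R^3$ on $|z|\le R/4$. Taylor's theorem along the real axis and~\eqref{eq:Xi} give
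\begin{equation}\label{eq:far}
|\phi(s)-\phi(-s)-2s\phi'(0)|\le C\,\Xi\,(s/R)^3\le CTs\big(Ns+\cN(s)\big).
\end{equation}

For a zero $p=p_j$, put $t=-2s\Re(1/p)$. By~\eqref{eq:sector}, $t\ge0$ and $t^2/3\le s^2/|p|^2$. The inequality $\tanh t\ge t/(1+t^2/3)$ then yields
\[
\log\Big|\frac{s-p}{s+p}\Big|=\operatorname{artanh}\frac{t}{1+s^2/|p|^2}\le t=-2s\Re\frac1p .
\]
Sum this over the zeros, add~\eqref{eq:far}, and use $F'(0)/F(0)=-\phi'(0)-\sum_j\Re(1/p_j)$. The result is
\[
\log\frac{F(s)}{F(-s)}\le2s\,\frac{F'(0)}{F(0)}+CTs\big(Ns+\cN(s)\big),
\]
which is~\eqref{eq:below}.

\end{document}
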